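\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Om}{\Omega}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\title{Self-calibration in two-photon photoacoustic tomography:\\ four coefficients from three images,\\ and from two with sparse inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that fine structure in the absorption calibrates the light in two-photon photoacoustic tomography. Suppose that the ratio of the two absorption coefficients is everywhere less regular than the photon density. Then three images determine the ratios of the three photon densities, and split each image into its one-photon and two-photon parts, without any model of light propagation. For the semi-linear diffusion model we deduce that any three ordered illuminations determine four unknown functions: the diffusion coefficient, both absorption coefficients and the Gr\"uneisen coefficient. Of the medium, only the boundary values of the diffusion coefficient are given. The hypothesis is generic, allows discontinuous coefficients, and is imposed on just one of the two media being compared. It cannot be dropped, and the number three is optimal. We also prove a global H\"older estimate, which covers media whose structure stops at a finite scale, and an extension to $m$-photon absorption. Among media with sparse inclusions spread throughout a known background, two illuminations suffice.
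\end{abstract}

\section{Introduction}
Hybrid imaging methods pair a wave that senses contrast with a wave that resolves detail. In photoacoustic tomography (PAT), tissue absorbs a light pulse and emits ultrasound, and an acoustic inversion turns the recorded signal into an image of the initial pressure. This image mixes the material coefficients with the photon density, which itself depends on those coefficients. Separating them is the quantitative step of PAT \cite{BU,BR}.

In two-photon PAT (2P-PAT), part of the absorption is quadratic in the photon density $u$. The model of \cite{RZ,BRZ} for a medium $\Om\subset\R^n$ under an illumination $g$ is
\begin{equation}\label{eq:model}
-\nabla\cdot(D\nabla u)+\sigma u+\mu|u|u=0\ \text{ in }\Om,\qquad u=g\ \text{ on }\partial\Om,
\end{equation}
and the image is
\begin{equation}\label{eq:image}
\Hc=\Gamma\,(\sigma u+\mu|u|u).
\end{equation}
Here $D$ is the diffusion coefficient, $\sigma$ and $\mu$ are the single-photon and two-photon absorption coefficients, and $\Gamma$ is the Gr\"uneisen coefficient. We regard the images as given.

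When $\mu=0$, no set of illuminations determines all of $D,\sigma,\Gamma$ \cite{BR}. Uniqueness can be restored by using several wavelengths \cite{BR2} or piecewise constant coefficients \cite{NS}; see \cite{SYY} for a recent account. For 2P-PAT, Ren and Zhang \cite{RZ} recover $(\sigma,\mu)$ from two images when $D$ and $\Gamma$ are known. They also study the linearized problem for $(D,\sigma,\mu)$. Lai, Ren and Zhou \cite{LRZ} recover $(D,\sigma,\mu)$ for known $\Gamma$ by differentiating the data with respect to the illumination. The same technique is used with unknown $\Gamma$ for a Helmholtz system in \cite{RS}. Our starting point is the work of Gupta, Mishra and Roy \cite{GMR}. They reconstruct $(\sigma,\mu)$ as sparse, high contrast perturbations of a known background, using no more images than there are unknown functions.

The papers \cite{RZ,BRZ,GMR,LRZ} regard the recovery of all four coefficients as impossible. This goes back to \cite[Theorem 4.1]{RZ}, which concerns the functions
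\[
\frac{\Delta\sqrt D}{\sqrt D}+\frac\sigma D,\qquad \frac{\mu}{D^{3/2}},\qquad \frac{\Gamma\sigma}{\sqrt D},\qquad\frac{\Gamma\mu}{D}.
\]
It shows that the first two, either of the last two, and one image determine all other images. Non-uniqueness does not follow from this, because that one image supplies the remaining function.

In this article we ask whether the inclusions of \cite{GMR} can serve as a source of information about the light. Call a medium \emph{textured} if on no ball is $\mu/\sigma$ a continuous $H^1$ function. A generic element of the admissible set of \cite{GMR} is textured. We obtain three results.

First, three images of a textured medium determine the ratios of the photon densities, with no light model and no knowledge of the illuminations (Theorem \ref{th:cal}).

Second, under \eqref{eq:model}, \emph{any three ordered illuminations determine all four coefficients of a textured medium}, given $D$ on $\partial\Om$ (Theorem \ref{th:main}). One may take $g=1,2,3$. Thus there can be fewer images than unknown functions, even though the competing medium is not assumed to be textured or close to the true one. Without a prior assumption on the competitor, two ordered illuminations never suffice, and three can fail for smooth media. If the structure of the medium stops at a scale $r$, the coefficients are determined up to a power of $r$ (Theorem \ref{th:stab}).

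Third, among media with single-photon inclusions spread throughout a known background, the two illuminations used in \cite{GMR} already determine all four coefficients. Three of them are obtained pointwise, without a light model (Theorem \ref{th:sparse}).

Several ideas we use have precedents. The contrast between rough absorption and smooth photon density is exploited for linear PAT in \cite{RRN,NS}. Unknown gains are calibrated from a signal subspace in \cite{BN}, and the fluence is cancelled by comparing oxygenation states in \cite{Xia}. The hypothesis of Theorem \ref{th:sparse} resembles the separability condition of \cite{DS}. Quotients of solutions are used as in \cite{BU,BR}, and our test functions for the diffusion coefficient follow \cite{Al,Bo}. Two further facts make the argument work here. The plane containing the local values of the images determines the ratios of the photon densities. Moreover, a power of the cross-ratio of $0,u_1,u_2,u_3$ is a subsolution of an equation in which no absorption coefficient appears. The second fact replaces the usual assumptions on critical points.

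Section \ref{sec:problem} sets up the problem and shows that texture is generic. Section \ref{sec:theory} contains the uniqueness theorems. Section \ref{sec:scheme} gives a reconstruction scheme and the stability estimate. Section \ref{sec:tests} tests the hypotheses on examples, and Section \ref{sec:concl} concludes.

\section{A self-calibration problem}\label{sec:problem}
Let $\Om\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain. We allow absorption of any order $m\ge2$, and consider non-negative solutions of
\begin{equation}\label{eq:m}
-\nabla\cdot(D\nabla u_j)+\sum_{k=1}^m\sigma_ku_j^k=0,\qquad u_j|_{\partial\Om}=g_j,\qquad \Hc_j=\Gamma\sum_{k=1}^m\sigma_ku_j^k .
\end{equation}
Unless $m$ is mentioned, $m=2$ and $(\sigma_1,\sigma_2)=(\sigma,\mu)$, which is \eqref{eq:model}--\eqref{eq:image}. A \emph{medium} consists of measurable functions $D,\sigma_1,\dots,\sigma_m,\Gamma$ with values in $[\Lambda^{-1},\Lambda]$ for some $\Lambda\ge1$. The illuminations are \emph{ordered} if they are Lipschitz and $0<g_1<\dots<g_N$ on $\partial\Om$. We put $u_0=0$, $u=(u_1,\dots,u_N)$ and $\Hc=(\Hc_1,\dots,\Hc_N)$. A tilde marks quantities belonging to a second medium.

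\begin{lemma}\label{lem:forward}
For any $m$ and ordered illuminations, \eqref{eq:m} has a unique bounded non-negative solution $u_j\in H^1(\Om)$. There are $\alpha,c,C>0$ and $p>2$, depending only on $\Om,\Lambda,m$ and the illuminations, such that
\[
\|u_j\|_{C^{0,\alpha}(\overline\Om)}+\|\nabla u_j\|_{L^p}\le C,\qquad u_j-u_{j-1}\ge c\qquad(1\le j\le N).
\]
\end{lemma}
\begin{proof}
Minimize the strictly convex energy $\int_\Om\frac12D|\nabla v|^2+\sum_k\sigma_k|v|^{k+1}/(k+1)$ among functions with trace $g_j$. Truncation shows that the minimizer lies in $[0,\max g_j]$. Uniqueness follows from monotonicity. Since $\nabla\cdot(D\nabla u_j)$ is bounded, the upper bounds are the global De Giorgi--Nash estimate \cite[Theorem 8.29]{GT} and the global Meyers estimate \cite{Gr}. The difference $u_j-u_{j-1}$ solves a linear equation with a bounded non-negative potential, so it is non-negative. By the H\"older estimate it is bounded below in a boundary strip of fixed width. Harnack's inequality \cite[Corollary 8.21]{GT} extends the bound to $\Om$.
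\end{proof}

For any $m$, we work with the variables
\begin{equation}\label{eq:var}
\theta_j=\frac{u_j}{u_1},\qquad h_k=\Gamma\sigma_ku_1^k,\qquad A=Du_1^2,\qquad\beta=\frac{u_1}{\Gamma},\qquad y=\frac1{u_1}.
\end{equation}
Then $\Hc_j=\sum_kh_k\theta_j^k$, and the medium is recovered by
\begin{equation}\label{eq:back}
D=Ay^2,\qquad\Gamma=\frac1{\beta y},\qquad\sigma_k=\beta h_ky^{k+1}.
\end{equation}
All test functions below belong to $H^1_0(\Om)\cap L^\infty(\Om)$. Test the equation for $u_j$ with $u_1\vp$ and the equation for $u_1$ with $u_j\vp$, and subtract. This gives
\begin{equation}\label{eq:theta}
\nabla\cdot(A\nabla\theta_j)=\beta P_j,\qquad P_j:=\Hc_j-\theta_j\Hc_1=\sum_{k=2}^mh_k(\theta_j^k-\theta_j).
\end{equation}
By Lemma \ref{lem:forward}, $P_2\ge c>0$. Since $A\nabla y=-D\nabla u_1$, we also have
\begin{equation}\label{eq:y}
-\nabla\cdot(A\nabla y)=\beta\Hc_1y\ \text{ in }\Om,\qquad y=1/g_1\ \text{ on }\partial\Om.
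\end{equation}
Testing \eqref{eq:y} with $\vp^2/y$ and completing the square yields
\begin{equation}\label{eq:ground}
\int_\Om A|\nabla\vp|^2-\beta\Hc_1\vp^2=\int_\Om D|\nabla(u_1\vp)|^2.
\end{equation}
In particular, $y$ is the only bounded $H^1$ solution of \eqref{eq:y}.

\begin{definition}[Texture]
Let $\Xc$ be one of the classes $C^0$, $C^0\cap H^1$ or $C^l$. We call $(\sigma_1,\dots,\sigma_m)$ \emph{$\Xc$-textured} if on no ball in $\Om$ is there a nowhere vanishing vector field $\xi$ of class $\Xc$ with $\sum_k\xi_k\sigma_k=0$ a.e. \emph{Textured} means $(C^0\cap H^1)$-textured.
\end{definition}

For $m=2$, the relation $\xi_1\sigma+\xi_2\mu=0$ forces $|\xi_1|\le\Lambda^2|\xi_2|$, so $\xi_2$ does not vanish and $\mu/\sigma=-\xi_1/\xi_2$. Thus the definition says that $\mu/\sigma$ is of class $\Xc$ on no ball. Dense jumps in $\mu/\sigma$, however small, give a textured medium. So does a continuous ratio of Weierstrass type.

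For constants $0<a_k<b_k$, let $Q=\prod_k[a_k,b_k]$ and
\[
L_{ad}=\{q\in H^1(\Om;\R^m):q(x)\in Q\text{ a.e.}\}.
\]
For $m=n=2$ this is the admissible set of \cite{GMR}.

\begin{proposition}[Texture is generic]\label{prop:generic}
Let $\mathcal G$ be the set of $q\in L_{ad}$ whose essential range on every ball is $Q$.
\begin{enumerate}
\item[(i)] $\mathcal G$ is a dense $G_\delta$ subset of $L_{ad}$, and its elements are $C^0$-textured, hence textured.
\item[(ii)] Every $q\in L_{ad}$ agrees with an element of $\mathcal G$ outside a set of arbitrarily small measure.
\item[(iii)] For $l\ge1$ and $0<\alpha<1$, the $C^{l+1}$-textured pairs are residual among positive pairs $(\sigma,\mu)\in C^{l,\alpha}(\overline\Om)^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $B\subset\Om$ and $O\subset Q$ be open balls with rational centers and radii. Let $U_{B,O}$ consist of the $q\in L_{ad}$ with $|B\cap q^{-1}(O)|>0$. Its complement is closed under a.e.\ convergence, so $U_{B,O}$ is open.

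Since $n\ge2$, there are cutoffs $0\le\chi_i\le1$, equal to $1$ near the center of $B$, whose supports shrink to that point and for which $\|\nabla\chi_i\|_{L^2}\to0$. For $q\in L_{ad}$ and $q^0\in O$, the functions $q+\chi_i(q^0-q)$ lie in $U_{B,O}$ and tend to $q$ in $H^1$. By Baire's theorem, $\mathcal G=\bigcap U_{B,O}$ is a dense $G_\delta$. If $q\in\mathcal G$, $\xi$ is continuous and $\xi\cdot q=0$ a.e.\ on a ball, then each $\xi(x)$ annihilates $Q$, so $\xi=0$. This proves (i). The same argument for the complete metric $\|q-q'\|_{H^1}+|\{q\ne q'\}|$ proves (ii).

For (iii), the functions in $C^{l,\alpha}(\overline\Om)$ that are $C^{l+1}$ on a fixed closed ball form a proper subspace. It is the image of a Banach space under a bounded operator, so it is meagre by the open mapping theorem. Take a countable union over balls and use the homeomorphism $(\sigma,\mu)\mapsto(\sigma,\mu/\sigma)$.
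\end{proof}

\section{Theory of the self-calibration problem}\label{sec:theory}
\subsection{Calibration without a light model}
Let $N=m+1$ and $\mathcal C=\{u\in\R^N:0<u_1<\dots<u_N\}$. For $u\in\mathcal C$, let $V(u)$ be the $N\times m$ matrix with entries $u_j^k$, $1\le k\le m$. It is injective, and the images are
\[
\Hc=\Gamma\,V(u)(\sigma_1,\dots,\sigma_m)^T=V(\theta)h.
\]
So $\Hc(x)$ lies in the range of $V(u(x))$, which is a hyperplane. To find its normal, put
\[
c_j=\prod_{0\le i\le N,\ i\ne j}(u_j-u_i)^{-1},\qquad1\le j\le N.
\]
The divided difference at $u_0,\dots,u_N$ annihilates polynomials of degree less than $N$. Therefore
\begin{equation}\label{eq:dd}
\sum_{j=1}^Nc_jp(u_j)=0\qquad\text{if }\deg p\le N-1\text{ and }p(0)=0.
\end{equation}
Hence $\nu(u)=(c_1,\dots,c_N)/|(c_1,\dots,c_N)|$ is the unit normal whose last component is positive. We first show that it determines $u$ up to a factor. The covering argument is of the kind used for polynomials with prescribed critical values \cite{Da}.

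\begin{lemma}\label{lem:normal}
For every compact $K\subset\mathcal C$ there is $C$ such that
\[
\Big|\frac u{u_1}-\frac v{v_1}\Big|\le C\,|V(u)^T\nu(v)|\qquad\text{for all }u,v\in K.
\]
\end{lemma}
\begin{proof}
The normal is invariant under scaling, so we first study it on the slice $u_N=1$. The gaps $u_i-u_{i-1}$ identify this slice with the open simplex $\Sigma=\{t\in(0,1)^N:\sum t_i=1\}$. Let $s$ be the step function on $(0,1)$ equal to $s_i=\sum_{j\ge i}c_j$ on $(u_{i-1},u_i)$. For $p$ as in \eqref{eq:dd}, summation by parts gives $\int_0^1sp'=\sum_jc_jp(u_j)=0$. Thus $s$ is orthogonal to all polynomials of degree at most $N-2$.

A non-zero step function with this property has at least $N-1$ sign changes. Otherwise we could multiply it by a polynomial of degree at most $N-2$ with the same sign changes and get a non-zero integral. Since $s_N>0$, it follows that $(-1)^{N-i}s_i>0$ for all $i$. So
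\[
\Phi:\Sigma\to\Sigma,\qquad\Phi=\frac{(|s_1|,\dots,|s_N|)}{|s_1|+\dots+|s_N|},
\]
is a smooth map. It is also a smooth function of $\nu(u)$.

The map $\Phi$ is a local diffeomorphism. Indeed, suppose that its derivative vanishes in a direction $\dot u$ with $\dot u_N=0$. Then $(\dot c_j)$ is a multiple of $(c_j)$, and differentiating \eqref{eq:dd} gives $\sum_{j<N}c_jp'(u_j)\dot u_j=0$. The $N-1$ values $p'(u_j)$ are arbitrary, so $\dot u=0$.

The map $\Phi$ is proper. If not, there is a sequence along which the gaps converge, one of them to zero, while $\Phi$ converges in $\Sigma$. The functions $s/\sum|s_i|$ then converge boundedly to a non-zero step function with at most $N-1$ steps. It is orthogonal to polynomials of degree at most $N-2$, which is impossible.

A proper local diffeomorphism of $\Sigma$ is a covering, and $\Sigma$ is simply connected. Hence $\Phi$ is a diffeomorphism. Consequently $\nu$ is an injective immersion of the slice, and is bi-Lipschitz on compact subsets. On $K$ this gives $|u/u_1-v/v_1|\le C|\nu(u)-\nu(v)|$. The last components of the two normals are bounded below, so $|\nu(u)-\nu(v)|$ is at most a constant times the sine of their angle. That sine is the length of the projection of $\nu(v)$ onto the range of $V(u)$, which is at most $C|V(u)^T\nu(v)|$.
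\end{proof}

\begin{theorem}[Self-calibration]\label{th:cal}
Let $m\ge2$, and let $u,\wt u:\Om\to\mathcal C$ be any maps that are locally of class $\Xc$. They need not satisfy any equation. Suppose that $(\sigma_1,\dots,\sigma_m)$ is $\Xc$-textured and that
\[
\Gamma\sum_k\sigma_ku_j^k=\wt\Gamma\sum_k\wt\sigma_k\wt u_j^k\quad\text{a.e.},\qquad j=1,\dots,m+1.
\]
Then $\theta=\wt\theta$ everywhere and $h=\wt h$ a.e.
\end{theorem}
\begin{proof}
The field $\xi=V(u)^T\nu(\wt u)$ is a smooth function of $(u,\wt u)$, so it is locally of class $\Xc$. Almost everywhere,
\[
\Gamma\sum_k\xi_k\sigma_k=\nu(\wt u)\cdot\Hc=\nu(\wt u)\cdot\wt\Hc=0.
\]
If $\xi(x)\ne0$ at some point, a small ball about $x$ contradicts the texture. So $\xi=0$, and Lemma \ref{lem:normal} gives $\theta=\wt\theta$. Since $V(\theta)$ is injective, $h=\wt h$.
\end{proof}

\begin{remark}
For $m=2$ the theorem determines the material parameter $\mu/(\Gamma\sigma^2)=h_2/h_1^2$, in which the light does not appear. The proof is local. For a piecewise smooth medium it gives $\theta=\wt\theta$ on every interface across which $\mu/\sigma$ jumps.
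\end{remark}

\subsection{Four coefficients from three illuminations}
Now let $m=2$ and $N=3$. As $\theta_1=1$, we identify $\theta$ with $(\theta_2,\theta_3)$. Equation \eqref{eq:theta} becomes
\begin{equation}\label{eq:kpp}
\nabla\cdot(A\nabla\theta_j)=\beta h_2F_j(\theta),\qquad F_j(\theta)=\theta_j(\theta_j-1),\qquad j=2,3.
\end{equation}
We eliminate $\beta$ by means of a convex first integral of the vector field $F$.

\begin{lemma}[Cross-ratio]\label{lem:cross}
Let $K\subset\{1<\theta_2<\theta_3\}$ be compact, and let
\[
\Psi(\theta)=\frac1\tau\left(\frac{(\theta_2-1)\,\theta_3}{\theta_2\,(\theta_3-1)}\right)^{\tau}.
\]
Then $\nabla\Psi\ne0$ and $F\cdot\nabla\Psi=0$. If $\tau$ is large, the Hessian of $\Psi$ is positive definite on $K$.
\end{lemma}
\begin{proof}
Let $\ell(t)=\log(1-1/t)$, so that $\ell'=1/(t(t-1))$ and $\ell''=-(2t-1)(\ell')^2$. Then $\Psi=e^{\tau\psi}/\tau$ with $\psi=\ell(\theta_2)-\ell(\theta_3)$, and $\nabla\psi=(1/F_2,-1/F_3)$. This gives the first two claims. Put $p_j=2\theta_j-1$. The Hessian, evaluated on the vector $(F_2z_2,F_3z_3)$, equals
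\[
e^{\tau\psi}\big[\tau(z_2-z_3)^2-p_2z_2^2+p_3z_3^2\big].
\]
The form in brackets has positive trace and determinant $\tau(p_3-p_2)-p_2p_3$. The determinant is positive for large $\tau$, because $p_3-p_2$ has a positive minimum on $K$.
\end{proof}

By Lemma \ref{lem:forward} we can fix a convex compact $K$ containing the ranges of $\theta$ and $\wt\theta$, and then fix $\tau$. Define
\[
X=\nabla[\Psi(\theta)],\qquad W=\sum_{i,j=2}^3\partial_i\partial_j\Psi(\theta)\,\nabla\theta_i\cdot\nabla\theta_j\ \ge\ c|\nabla\theta|^2 .
\]
Both $X\in L^2$ and $W\in L^1$ depend on $\theta$ alone. Test \eqref{eq:kpp} with $\vp\,\partial_j\Psi(\theta)$ and sum over $j$. The right-hand sides cancel, leaving
\begin{equation}\label{eq:transport}
\int_\Om A\,(X\cdot\nabla\vp+W\vp)=0,\qquad\text{that is,}\qquad\nabla\cdot(AX)=AW.
\end{equation}
We can now prove our main result.

\begin{theorem}\label{th:main}
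Let $g_1<g_2<g_3$ be any ordered illuminations. Consider two media for which $D,\wt D\in H^1(\Om)$ have the same trace, and assume that $(\sigma,\mu)$ is textured. If $\Hc_j=\wt\Hc_j$ for $j=1,2,3$, then
\[
(D,\sigma,\mu,\Gamma)=(\wt D,\wt\sigma,\wt\mu,\wt\Gamma)\quad\text{a.e. in }\Om.
\]
If the diffusion and absorption coefficients of both media are in $C^{l,\alpha}(\overline\Om)$, with $l\ge1$ and $0<\alpha<1$, it is enough that $(\sigma,\mu)$ be $C^{l+1}$-textured.
\end{theorem}
\begin{proof}
The maps $u,\wt u$ are of class $C^0\cap H^1$ by Lemma \ref{lem:forward}. In the second case they are in $C^{l+1}(\Om)$ by Schauder theory. So Theorem \ref{th:cal} gives $\theta=\wt\theta$ and $h=\wt h$. In particular, $A$ and $\wt A$ satisfy \eqref{eq:transport} with the same $X$ and $W$.

Put $\rho=\wt A/A-1$, which belongs to $H^1_0\cap L^\infty$. Taking $\vp=\rho+\rho^2/2$ in \eqref{eq:transport} and using $\wt A=(1+\rho)A$, we obtain
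\begin{equation}\label{eq:key}
\frac12\int_\Om AW\rho^2=\int_\Om\wt A\,(X\cdot\nabla\rho+W\rho).
\end{equation}
The right-hand side vanishes by \eqref{eq:transport} for the second medium. Hence $\rho\nabla\theta=0$ a.e. Testing \eqref{eq:theta} with $\rho^2$ gives
\begin{equation}\label{eq:key2}
\int_\Om\beta P_2\,\rho^2=-2\int_\Om A\,\rho\nabla\theta_2\cdot\nabla\rho .
\end{equation}
The right-hand side is zero and $\beta P_2>0$, so $\rho=0$ and $A=\wt A$.

Now \eqref{eq:theta} gives $\beta=\wt\beta$. Thus $y$ and $\wt y$ solve the same problem \eqref{eq:y}, and $y=\wt y$ by \eqref{eq:ground}. The formulas \eqref{eq:back} finish the proof.
\end{proof}

The proof uses only $\wt g_1=g_1$, so the two stronger illuminations need not be known. In the first case no regularity is required of $\sigma,\mu,\Gamma$. The assumption on the diffusion coefficient can be relaxed as well.

\begin{proposition}[Discontinuous diffusion]\label{prop:rough}
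In the first statement of Theorem \ref{th:main}, the assumption on $D,\wt D$ may be replaced by either of the following.
\begin{enumerate}
\item[(a)] $D$ is Lipschitz, $\wt D$ is merely measurable, and $D=\wt D$ near $\partial\Om$.
\item[(b)] $D,\wt D\in BV(\Om)$ have the same trace, and $\nabla u_j\in L^\infty(\Om)$ for $j=1,2,3$.
\end{enumerate}
\end{proposition}
\begin{proof}
We still have $\theta=\wt\theta$ and $h=\wt h$, and it suffices to prove $\rho=0$. For a vector field $Y$, write $[Y,\rho]$ for the distribution $\nabla\cdot(\rho Y)-\rho\,\nabla\cdot Y$. Let $Y=AX$ and $Z=A\nabla\theta_2$. Then $\nabla\cdot Y=AW$ and $\nabla\cdot Z=\beta P_2>0$. Subtracting the two equations \eqref{eq:transport} gives $[Y,\rho]=0$.

(a) Here $Y,Z\in W^{1,1}_{loc}$ by interior regularity, and $\rho$ is bounded with compact support. The commutator lemma \cite[Lemma II.1]{DL} says that $[Y,\rho]_\eps-Y\cdot\nabla\rho_\eps\to0$ in $L^1_{loc}$, where the subscript denotes mollification. Hence
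\[
\int_\Om AW\rho^2=-2\lim_{\eps\to0}\int_\Om\rho_\eps Y\cdot\nabla\rho_\eps=0,
\]
and so $\rho Z=0$. The derivatives of $Z$ vanish a.e.\ on $\{Z=0\}$, while $\nabla\cdot Z>0$. So this set is null and $\rho=0$.

(b) Now $\rho\in BV\cap L^\infty$ has zero trace, and $Y,Z$ are bounded with bounded divergence. For any such field $Y$ and any $v\in BV\cap L^\infty$, Anzellotti \cite{An} proves the following facts.
\begin{itemize}
\item $[Y,v]$ is a measure that is absolutely continuous with respect to the variation measure of $v$. Its density is unchanged when $v$ is composed with an increasing $C^1$ function.
\item The part of $[Y,v]$ that is absolutely continuous with respect to Lebesgue measure is $Y\cdot\nabla^av$, where $\nabla^a$ is the approximate gradient.
\item If $v$ has zero trace, then $[Y,v](\Om)+\int_\Om v\,\nabla\cdot Y=0$.
\end{itemize}
The first fact, applied to $\rho^2+M\rho$ with $M$ large, gives $[Y,\rho^2]=0$. The third gives $\int AW\rho^2=0$, so $\rho Z=0$. Then $[Z,\rho]=-\rho\,\nabla\cdot Z$, and the second fact gives $-\rho\,\nabla\cdot Z=Z\cdot\nabla^a\rho$ a.e. On $\{\rho\ne0\}$ the right-hand side vanishes and the left-hand side does not. So $\rho=0$ a.e.
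\end{proof}

For smooth $\partial\Om$ and smooth illuminations, case (b) includes every piecewise constant $D$ with finitely many disjoint smooth interior inclusions, by the gradient bound of \cite{LV}. We next turn to absorption of higher order, where $m+1$ images determine $m+2$ functions.

\begin{theorem}\label{th:multi}
Let $m\ge3$. Suppose that $D,\wt D\in C^1(\overline\Om)$ agree on $\partial\Om$ and that $(\sigma_1,\dots,\sigma_m)$ is $C^0$-textured. If the images of the two media agree for $m+1$ ordered illuminations, then the media coincide.
\end{theorem}
\begin{proof}
Theorem \ref{th:cal} gives $\theta=\wt\theta$ and $h=\wt h$. By interior regularity, $\theta$ and $\rho=\wt A/A-1$ are in $C^1(\Om)$. The two equations \eqref{eq:theta} and the product rule give
\[
A\nabla\rho\cdot\nabla\theta_j=\sum_{k=2}^m\zeta_k(\theta_j^k-\theta_j),\qquad\zeta_k=\big(\wt\beta-(1+\rho)\beta\big)h_k.
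\]
The matrix $(\theta_j^k-\theta_j)$ is continuous, and it is injective because $V(\theta)$ is. So each $\zeta_k$ has a continuous representative. From $\zeta_3h_2=\zeta_2h_3$ we get $\zeta_3\sigma_2-\zeta_2u_1\sigma_3=0$ a.e., and the texture forces $\zeta_2=0$. Hence $\wt\beta=(1+\rho)\beta$ and $\nabla\rho\cdot\nabla\theta_2=0$. Now \eqref{eq:key2} gives $\rho=0$, and we conclude as in Theorem \ref{th:main}.
\end{proof}

\subsection{Sparse inclusions and two illuminations}
We now adopt the setting of \cite{GMR}: there are two illuminations, and the background values $q_b=(\sigma_b,\mu_b)$ are known positive constants. Write $\Om_r(x)=\Om\cap B(x,r)$.

\begin{definition}
Let $r,\kappa>0$. The pair $q=(\sigma,\mu)$ is \emph{$(r,\kappa)$-marked} if $\sigma\ge\sigma_b$, $\mu\ge\mu_b$, and for each $x\in\Om$ the essential range of $q$ on $\Om_r(x)$ contains both $q_b$ and a point $(\sigma_b+s,\mu_b)$ with $s\ge\kappa$.
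\end{definition}

For example, each ball of radius $r$ may contain some background and a piece, however small, of a vessel that raises only the single-photon absorption. The locations and strengths of these vessels are unknown, and all other absorbing inclusions are arbitrary. Apply Proposition \ref{prop:generic}(ii) to the constant $q_b$, taken as the lower corner of $Q$. This gives pairs that are $(r,\kappa)$-marked for every $r$ and equal to $q_b$ outside a set of arbitrarily small measure.

\begin{theorem}\label{th:sparse}
Let $q$ and $\wt q$ be $(r,\kappa)$-marked. Let $\Gamma,u_1,u_2$ and $\wt\Gamma,\wt u_1,\wt u_2$ be any functions with modulus of continuity $\omega$. Assume that $\sigma,\mu,\Gamma,u_1,u_2-u_1$ and their counterparts take values in $[\Lambda^{-1},\Lambda]$, and define the images by \eqref{eq:image}. Then
\begin{equation}\label{eq:sparse}
\|(\sigma,\mu,\Gamma,u_1,u_2)-(\wt\sigma,\wt\mu,\wt\Gamma,\wt u_1,\wt u_2)\|_{L^\infty}\le C(\Lambda)\,\frac{\|\Hc-\wt\Hc\|_{L^\infty}+\omega(r)}{\kappa}.
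\end{equation}
In particular, consider media that are $(r,\kappa)$-marked for some $\kappa$ and all $r$, with $\Gamma\in C^0(\overline\Om)$ and with $D\in H^1(\Om)$ of given trace. Within this class, any two ordered illuminations determine all four coefficients.
\end{theorem}
\begin{proof}
Let $\eps=\|\Hc-\wt\Hc\|_{L^\infty}+\omega(r)$, and note that $\kappa\le\Lambda$. Fix $x$ and consider the constant matrices
\[
M=\Gamma(x)\begin{pmatrix}u_1(x)&u_1(x)^2\\u_2(x)&u_2(x)^2\end{pmatrix},\qquad T=\wt M^{-1}M.
\]
The entries and determinants of $M$ and $\wt M$ lie between positive constants. Almost everywhere on $\Om_r(x)$ we have $|Mq-\wt M\wt q|\le C\eps$ and $\wt q\ge q_b$. Hence, componentwise,
\begin{equation}\label{eq:cone}
Tp\ge q_b-C\eps\qquad\text{for every $p$ in the essential range of $q$ on $\Om_r(x)$.}
\end{equation}
Take $p=q_b$ and multiply by $\wt M$ to get $Mq_b\ge\wt Mq_b-C\eps$. Exchanging the media gives the reverse inequality. So $|Mq_b-\wt Mq_b|+|Tq_b-q_b|\le C\eps$.

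Next take $p=q_b+(s,0)$. The second component of \eqref{eq:cone} gives $T_{21}\ge-C\eps/\kappa$. At the point $x$,
\[
T_{21}=\frac{\Gamma\wt\Gamma u_1\wt u_1}{\det\wt M}\,(\theta_2-\wt\theta_2).
\]
Exchanging the media again, we conclude that $|\theta_2-\wt\theta_2|\le C\eps/\kappa$. Since
\[
Mq_b=\begin{pmatrix}1&1\\\theta_2&\theta_2^2\end{pmatrix}\begin{pmatrix}\sigma_b\Gamma u_1\\\mu_b\Gamma u_1^2\end{pmatrix},
\]
the numbers $\Gamma u_1$ and $\Gamma u_1^2$ differ from their counterparts by at most $C\eps/\kappa$. The same then holds for $u_1$, $\Gamma$ and $u_2=\theta_2u_1$, and for a.e.\ $x$ it holds for $q=M^{-1}\Hc$. This proves \eqref{eq:sparse}.

For the last statement, use Lemma \ref{lem:forward} and let $r\to0$. This determines $\sigma,\mu,\Gamma$ and $u_1$. Then $\rho=\wt D/D-1\in H^1_0\cap L^\infty$ satisfies $\nabla\cdot(\rho D\nabla u_1)=0$. Test this equation with $\rho$, and test \eqref{eq:model} with $\rho^2$. We obtain
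\[
\int_\Om(\sigma u_1+\mu u_1^2)\rho^2=-2\int_\Om\rho D\nabla u_1\cdot\nabla\rho=0.
\]
Hence $D=\wt D$.
\end{proof}

\section{Reconstruction scheme and stability}\label{sec:scheme}
\subsection{A direct method for three illuminations}
We return to $m=2$ and three ordered illuminations. In this section constants depend only on $\Om$, $\Lambda$ and the illuminations. For $0<r\le1$, define
\[
\langle f\rangle_x=\Big(\frac1{|\Om_r(x)|}\int_{\Om_r(x)}|f|^2\Big)^{1/2},\qquad\kappa(r)=\inf_{x\in\Om}\ \inf_{t\in\R}\ \langle\mu/\sigma-t\rangle_x .
\]
Thus $\kappa(r)\le\Lambda^2$ is the smallest local standard deviation of $\mu/\sigma$ at scale $r$. The next lemma shows that the plane of Theorem \ref{th:cal} can be found by a local principal component analysis.

\begin{lemma}\label{lem:pca}
Suppose that $\kappa(r)>0$.
\begin{enumerate}
\item[(i)] Given $G\in L^2(\Om;\R^3)$, let $e(x)$ be a measurable choice of unit eigenvector for the smallest eigenvalue of $\int_{\Om_r(x)}GG^T$. Then
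\[
\|e\times\nu(u)\|_{L^2}\le C\,\frac{\|G-\Hc\|_{L^2}+r}{\kappa(r)}.
\]
\item[(ii)] For any second medium with the same bound $\Lambda$,
\[
\|\theta-\wt\theta\|_{L^2}+\|h-\wt h\|_{L^2}\le C\,\frac{\|\Hc-\wt\Hc\|_{L^2}+r}{\kappa(r)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $R(x)=\langle u-u(x)\rangle_x$. Since $|\Om_r(x)|\ge cr^n$, the function $x\mapsto\langle f\rangle_x$ has $L^2$ norm at most $C\|f\|_{L^2}$. Extending $u$ to $H^1(\R^n)$ and using $\|u(\cdot+z)-u\|_{L^2}\le|z|\,\|\nabla u\|_{L^2}$, we also get $\|R\|_{L^2}\le Cr$.

Fix $x$ and a unit vector $e$. Let $\eta=V(u(x))^Te$ and $t=\mu/\sigma$, and let $\bar t$ be the mean of $t$ on $\Om_r(x)$. On that set,
\[
|e\cdot\Hc-\Gamma\sigma(\eta_1+t\eta_2)|\le C|u-u(x)|.
\]
Moreover,
\[
\langle\eta_1+t\eta_2\rangle_x^2=(\eta_1+\bar t\eta_2)^2+\langle t-\bar t\rangle_x^2\,\eta_2^2\ge c\,\kappa(r)^2|\eta|^2.
\]
Since $\eta=0$ when $e=\nu(u(x))$, we obtain the two estimates
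\begin{equation}\label{eq:local}
\kappa(r)\,|V(u(x))^Te|\le C\big(\langle e\cdot\Hc\rangle_x+R(x)\big),\qquad\langle\nu(u(x))\cdot\Hc\rangle_x\le CR(x).
\end{equation}

In (i), the vector $e(x)$ minimizes $\langle e\cdot G\rangle_x$ over unit vectors. Comparison with $\nu(u(x))$ gives $\langle e(x)\cdot\Hc\rangle_x\le2\langle G-\Hc\rangle_x+CR(x)$. Insert this in \eqref{eq:local}, use $|e\times\nu(u)|\le C|V(u)^Te|$, and take $L^2$ norms.

In (ii), choose $e=\nu(\wt u(x))$. The second estimate in \eqref{eq:local}, for the second medium, gives $\langle e\cdot\Hc\rangle_x\le\langle\Hc-\wt\Hc\rangle_x+C\wt R(x)$. The first estimate and Lemma \ref{lem:normal} then bound $\theta-\wt\theta$. The bound for $h-\wt h$ follows from
\begin{equation}\label{eq:h}
h_2=\frac{\Hc_2-\theta_2\Hc_1}{\theta_2(\theta_2-1)},\qquad h_1=\Hc_1-h_2,
\end{equation}
because $\theta_2-1\ge c$.
\end{proof}

If $r/\kappa(r)\to0$ along a sequence, the following scheme recovers the medium from exact data. Every differential equation in it is linear.

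\begin{algorithm}[Self-calibrating reconstruction]\
\begin{enumerate}
\item \textbf{Input:} $\Hc_1,\Hc_2,\Hc_3$, $g_1$ and the trace of $D\in H^1(\Om)$.
\item Compute the eigenvectors of Lemma \ref{lem:pca}(i) with $G=\Hc$. Up to sign they converge in $L^2$ to $\nu(u)$ along the sequence.
\item Find $\theta$ from $\nu(u)$ by Lemma \ref{lem:normal}, and $h$ from \eqref{eq:h}.
\item Solve $\nabla\cdot(AX)=AW$ for $A\in H^1\cap L^\infty$ with trace $Dg_1^2$. The solution is unique by \eqref{eq:key}--\eqref{eq:key2}.
\item Set $\beta=\nabla\cdot(A\nabla\theta_2)/P_2$ and solve \eqref{eq:y} for $y$.
\item \textbf{Output:} $D,\sigma,\mu,\Gamma$ from \eqref{eq:back}.
\end{enumerate}
\end{algorithm}

\subsection{Global stability}
The next estimate applies to any medium that satisfies the a priori bounds and fits the data, however it was computed. It does not assume texture at all scales.

\begin{theorem}\label{th:stab}
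Let two media with bound $\Lambda$ be illuminated by the same ordered $g_1<g_2<g_3$. Assume that $D,\wt D,\Gamma,\wt\Gamma$ have $H^1$ norm at most $\Lambda$ and that $D=\wt D$ on $\partial\Om$. There are $C,\gamma>0$, depending only on $\Om$, $\Lambda$ and the illuminations, such that
\[
\|(D,\sigma,\mu,\Gamma)-(\wt D,\wt\sigma,\wt\mu,\wt\Gamma)\|_{L^2}\le C\left(\frac{\|\Hc-\wt\Hc\|_{L^2}+r}{\kappa(r)}\right)^{\gamma}
\]
whenever $0<r\le1$ and $\kappa(r)>0$. Here $\kappa$ refers to the first medium only.
\end{theorem}
\begin{proof}
Call the quotient in parentheses $\eps$. We may assume $\eps\le1$, and we have $\|\Hc-\wt\Hc\|_{L^2}\le C\eps$. Let $E$ denote any quantity of the form $C\eps^\gamma$, where $C$ and $\gamma>0$ may change from line to line. The functions $A,\beta,\theta,y$, their counterparts, and $\rho=\wt A/A-1$ are bounded in $H^1\cap L^\infty$.

\emph{Step 1: the ratios.} Let $w=\theta-\wt\theta\in H^1_0$. Lemma \ref{lem:pca} gives $\|w\|_{L^2}+\|h-\wt h\|_{L^2}\le C\eps$. Interpolation with the H\"older bound of Lemma \ref{lem:forward} gives $\|w\|_{L^\infty}\le E$. Test \eqref{eq:theta} with $w_j$, test its counterpart with $w_jA/\wt A$, and subtract. Then
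\[
\int_\Om A|\nabla w_j|^2=\int_\Om w_j\Big(\frac A{\wt A}\wt\beta\wt P_j-\beta P_j+\wt A\,\nabla\wt\theta_j\cdot\nabla\frac A{\wt A}\Big)\le C\|w\|_{L^\infty}.
\]
Hence $\|\nabla w\|_{L^2}\le E$, and so $\|X-\wt X\|_{L^2}+\|W-\wt W\|_{L^1}\le E$.

\emph{Step 2: the coefficient $A$.} Identity \eqref{eq:key} used only \eqref{eq:transport} for the first medium, so it still holds. Combining it with \eqref{eq:transport} for the second medium gives
\[
\frac12\int_\Om AW\rho^2=\int_\Om\wt A\big((X-\wt X)\cdot\nabla\rho+(W-\wt W)\rho\big)\le E.
\]
Thus $\|\rho\nabla\theta\|_{L^2}\le E$, and \eqref{eq:key2} gives $\|\rho\|_{L^2}\le E$. Since $\rho$ is bounded, $\|A-\wt A\|_{L^{2p/(p-2)}}\le E$, with $p$ from Lemma \ref{lem:forward}. H\"older's inequality now yields
\begin{equation}\label{eq:flux}
\|A\nabla\theta_2-\wt A\nabla\wt\theta_2\|_{L^2}+\|(A-\wt A)\nabla\wt y\|_{L^2}\le E.
\end{equation}

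\emph{Step 3: the coefficient $\beta$.} Let $d$ be the distance to $\partial\Om$. The function $d(\beta-\wt\beta)$ is bounded in $H^1_0\cap L^\infty$. Use it to test the difference of the two equations \eqref{eq:theta} with $j=2$. By \eqref{eq:flux} and $\|P_2-\wt P_2\|_{L^2}\le C\eps$, we get
\[
\int_\Om d\,P_2\,(\beta-\wt\beta)^2\le E.
\]
Since $|\{d<s\}|\le Cs$, it follows that $\|\beta-\wt\beta\|_{L^2}^2\le Cs+E/s$ for all $s>0$. Optimizing in $s$ gives $\|\beta-\wt\beta\|_{L^2}\le E$.

\emph{Step 4: the photon density.} Let $\vp=\wt y-y$. The two equations \eqref{eq:y} and the identity \eqref{eq:ground} give
\[
\int_\Om D|\nabla(u_1\vp)|^2=\int_\Om(A-\wt A)\nabla\wt y\cdot\nabla\vp+(\wt\beta\wt\Hc_1-\beta\Hc_1)\,\wt y\,\vp\le E.
\]
By Poincar\'e's inequality, $\|y-\wt y\|_{L^2}\le E$. The theorem follows from \eqref{eq:back}.
\end{proof}

\begin{remark}
Let $\delta=\|\Hc-\wt\Hc\|_{L^2}\le1$. If $\kappa(r)\ge cr^s$ for some $s<1$, the choice $r=\delta$ gives H\"older stability with exponent $(1-s)\gamma$. Suppose instead that the medium has finitely many inclusions, and that every $\Om_r(x)$ contains fixed fractions of two tissues with different values of $\mu/\sigma$. Then the error is at most $C(\delta+r)^\gamma$.
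\end{remark}

\section{Sharpness of the results}\label{sec:tests}
We give three test cases. They show that the number of illuminations, the texture and the boundary values of $D$ are all needed in Theorem \ref{th:main}.

In test case 1, we show that \emph{two ordered illuminations never suffice}. Take any medium, any ordered $g_1<g_2$, and $0\ne\chi\in C_c^\infty(\Om)$. Let $v_j\in H^1_0\cap L^\infty$ solve $\nabla\cdot(D\nabla v_j)=\chi\Hc_j/\Gamma$. For small $s\ne0$, put
\[
\wt D=D,\qquad\wt\Gamma=\frac\Gamma{1+s\chi},\qquad\wt u_j=u_j+sv_j.
\]
By Lemma \ref{lem:forward}, the system $\wt\sigma\wt u_j+\wt\mu\wt u_j^2=\Hc_j/\wt\Gamma$, $j=1,2$, has a unique solution $(\wt\sigma,\wt\mu)$. It is uniformly within $O(s)$ of $(\sigma,\mu)$, hence positive. Since $\nabla\cdot(D\nabla\wt u_j)=\Hc_j/\wt\Gamma$, this is a different medium with the same two images. The same construction shows that $m+1$ is optimal in Theorem \ref{th:multi}.

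In test case 2, we show that \emph{three illuminations can fail without texture}. Let $\Om$ be the unit ball, let the illuminations be constant, and take any smooth radial medium, for instance a homogeneous one. Primes denote derivatives in $t=|x|$. Integrating \eqref{eq:kpp} over balls gives $\theta_j'>0$ for $t>0$. So $W>0$ there, and integrating \eqref{eq:transport} gives $\Psi(\theta)'>0$.

Let $\chi\ne0$ be smooth, radial and compactly supported in $\{0<t<1\}$. For small $s\ne0$, put $\wt h_1=h_1-s\chi$ and $\wt h_2=h_2+s\chi$. Let $\wt\theta_j$ be the positive root of
\[
\wt h_1\wt\theta_j+\wt h_2\wt\theta_j^2=\Hc_j.
\]
Then $\wt\theta_1=1$, $\wt\theta=\theta$ off the support of $\chi$, and $\Psi(\wt\theta)'>0$ for $t>0$. Solve the linear first order equation
\[
\big(t^{n-1}\wt A\,\Psi(\wt\theta)'\big)'=t^{n-1}\wt A\,\wt W,\qquad\wt A(1)=A(1).
\]
Near $t=0$, the solution is a constant multiple of $A$. So $\wt A$ is smooth on $\overline\Om$ and tends smoothly to $A$ as $s\to0$. The equation says that the vector $(\nabla\cdot(\wt A\nabla\wt\theta_j))_{j=2,3}$ is orthogonal to $\nabla\Psi(\wt\theta)$. By Lemma \ref{lem:cross}, this vector equals $\wt\beta\,\wt h_2F(\wt\theta)$ for a smooth function $\wt\beta$ close to $\beta$. Thus \eqref{eq:theta} holds for the new quantities.

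The Dirichlet problem \eqref{eq:y} is invertible by \eqref{eq:ground} and the Fredholm alternative. Hence the same problem with $\wt A,\wt\beta$ has a smooth solution $\wt y$ close to $y$, and $\wt y>0$. Define a medium by \eqref{eq:back}, and put $\wt u_j=\wt\theta_j/\wt y$. Then $\wt u_j=g_j$ and $\wt D=D$ on $\partial\Om$, and
\[
\nabla\cdot(\wt D\nabla\wt u_j)=\wt y\,\nabla\cdot(\wt A\nabla\wt\theta_j)-\wt\theta_j\nabla\cdot(\wt A\nabla\wt y)=\wt\beta\,\wt y\,\Hc_j=\frac{\Hc_j}{\wt\Gamma}=\wt\sigma\wt u_j+\wt\mu\wt u_j^2 .
\]
So the three images are unchanged. The medium is different because $\wt h_2\ne h_2$.

In test case 3, we show that \emph{the boundary values of $D$ cannot be replaced by one normalizing constant}. Let $\Om$ be an annulus with constant illuminations, and take a radial medium, which may be textured. For a smooth positive function $\lambda$ of $x/|x|$ we have $\nabla\lambda\cdot\nabla u_j=0$. Hence $(\lambda D,\lambda\sigma,\lambda\mu,\Gamma/\lambda)$ has the same images.

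\section{Conclusions}\label{sec:concl}
Local variation of $\mu/\sigma$ reveals the ratios of the photon densities in 2P-PAT, whatever law the light obeys. In the diffusion model, three ordered illuminations therefore determine all four coefficients of a generic medium, and this number is optimal. Among media with single-photon inclusions throughout a known background, two are enough. The mechanism needs contrast between the two kinds of absorption, so it does not apply when $\mu$ is proportional to $\sigma$, as in the phantoms of \cite{GMR}. For media with finitely many inclusions it gives an error bound, not exact uniqueness. We have not optimized the exponent in Theorem \ref{th:stab} or tested the scheme numerically.

\end{document}
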